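# Depth Functions for Partial Orders under Independence of Irrelevant Algorithms: Capacities and Random Hulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-criteria benchmark of $m$ algorithms on $n$ data sets yields a sample of $n$ partial orders. Depth functions such as the union-free generic (ufg) depth describe this sample through a random central region. We study which regions are possible if their statements about a pool of algorithms may not depend on the other algorithms. We assume that $m\ge5$, that the region respects unanimity, and that it is generated by total orders whenever the data are total. Its law on every proper pool is then given by a single capacity on the data sets. This capacity must be monotone of order $(m-1)(m-2)-1$, and every capacity that is monotone of order $m(m-1)+1$ occurs. For $n\le(m-1)(m-2)$ the region is, on proper pools, the closure of a subsample drawn without looking at the data. For $n>m(m-1)$ this can fail. If the region is defined consistently for all $m$ and $n$ and depends only on the empirical distribution, the depth must be a mixture of simplicial-type depths. We also prove a random oligarchy theorem on proper pools for aggregation into one random partial order, with a threshold of $2\sqrt n+O(1)$ algorithms.

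**Keywords:** partial orders, data depth, benchmarking, independence of irrelevant alternatives, capacities, belief functions

## 1. Introduction

*Partial orders* describe comparisons in which some objects cannot be ranked against each other. They model undecided agents in decision theory and divided committees in social choice. In machine learning they arise when one algorithm counts as better than another only if several performance measures agree. A benchmark suite then produces one partial order per data set.

Blocher et al. [7, 8] proposed to describe such samples by a *depth function*. Their ufg depth, later extended to other non-standard data [6], imitates the simplicial depth [15]: one draws a set of observations, forms its closure, and records how often a given order is covered. The construction rests on an analogy, and many variants are conceivable. It is natural to ask whether some principle singles out depths of this kind.

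Benchmarking suggests such a principle. Conclusions about a pool of algorithms should not change when further algorithms enter the study. Violations of this *independence of irrelevant algorithms* are a standard objection to rank-based methods [5, 14, 21]. We show that independence, together with unanimity and a compatibility condition for total orders, leaves very little freedom. With at least five algorithms, the whole law of the central region on every proper pool is governed by one capacity. If the number of algorithms exceeds roughly $\sqrt n$, this capacity is a belief function, and the region is the closure of a random subsample. The form of the simplicial depth thus follows from axioms that do not mention subsamples. Below this threshold there are further solutions, which correspond to subsampling with partly negative weights.

The closest earlier work belongs to social choice. Deterministic independent aggregation into a partial order leads to an oligarchy, that is, to the unanimous opinion of a fixed group [12, 20]. For lotteries over *total* orders, Barberà and Sonnenschein [4] described the pairwise probabilities by a power function on coalitions, and McLennan [16] showed that it is additive once there are six alternatives. Pairwise power under weaker rationality requirements is studied in [3], and weighted pairwise comparisons in [19]. For random choice from proper subsets of the alternatives, additive weights are obtained in [17, 18]. Our results differ in two respects. They determine the joint law of all comparisons, for random partial orders and for random sets of them. They also show that additivity gives way to a hierarchy of monotonicity conditions, so that no fixed number of alternatives plays the role of McLennan's six.

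In the depth literature, Goibert et al. [13] give axioms for depths of rankings on a fixed set of items, and Aubin et al. [2] study independence for the deepest point of numerical grades. Gordienko et al. [14] avoid Arrow's theorem [1] in benchmarking by restricting the possible samples. We keep all samples and allow randomization, which the ufg depth uses anyway.

Section 2 fixes notation, and Section 3 introduces the axioms. Section 4 presents the results, whose formal statements and proofs are in the appendix. Section 5 draws consequences for the comparison of algorithms, and Section 6 lists open questions.

## 2. Preliminaries

Let $M$ be a set of $m$ *items*. A *partial order (poset)* is an irreflexive and transitive relation on $M$; we omit the reflexive part. We write $\mathcal P$ for the set of all posets, and $a<b$ for $(a,b)\in p$ when $p$ is clear. A *pair* $e=(a,b)$ consists of two distinct items, and $\bar e=(b,a)$. A *pool* is a set $B\subseteq M$ of at least two items. It is *proper* if $B\ne M$. Restriction to $B$ is denoted by $p|_B$ and is applied elementwise to samples and to sets of posets.

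The *closure operator* of [7] maps a nonempty set $S\subseteq\mathcal P$ to
$$\gamma(S)=\Big\{q\in\mathcal P \;\Big|\; \bigcap_{p\in S}p\subseteq q\subseteq\bigcup_{p\in S}p\Big\}.$$
Sets of this form are *closed*. Each pair $e=(a,b)$ gives two *attributes* with *carrier* $\{a,b\}$. A poset has the positive attribute $e^+$ if it contains $e$, and the negative attribute $e^-$ otherwise. A set of posets *asserts* an attribute if all its members have it. Thus $\gamma(S)$ consists of the posets that have every attribute asserted by $S$.

Let $N=\{1,\dots,n\}$. A *sample* is a tuple $\underline p=(p_1,\dots,p_n)$ of posets, called *observations*. It is *total* if every $p_i$ is a total order. The *support* of an attribute $\alpha$ is $C(\alpha)=\{i\mid p_i\text{ has }\alpha\}$. For a set $E$ of attributes we put $C(E)=\bigcap_{\alpha\in E}C(\alpha)$.

A *capacity* is an increasing function $v\colon2^N\to[0,1]$ with $v(\emptyset)=0$ and $v(N)=1$. Its *Möbius transform* $w$ is defined by $v(C)=\sum_{A\subseteq C}w(A)$. For $Y\subseteq C$ let
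$$w[Y,C]=\sum_{Y\subseteq A\subseteq C}w(A)=\sum_{J\subseteq Y}(-1)^{\#J}\,v(C\setminus J).$$
The capacity is *monotone of order $\ell$* if $w[Y,C]\ge0$ whenever $\#Y\le\ell$; see [9] for the equivalence with the usual definition. It is a *belief function* if $w\ge0$. This means that $v(C)=\Pr(A\subseteq C)$ for a random nonempty set $A\subseteq N$.

Finally, a set $S$ of posets is *union-free generic* if $\gamma(S)\neq S$ and $\gamma(S)$ is not a union of closures of proper subsets of $S$. Draw such a set with probability proportional to the product of the empirical frequencies of its members. The *ufg depth* of $q$ is then $\Pr(q\in\gamma(S))$, provided that some such product is positive [7].

## 3. Independent Rules on Posets

Consider a rule that assigns to every sample of size $n$ the law of a random closed set $R=R(\underline p)$, the *central region*. Its depth function is
$$D(q)=\Pr(q\in R).$$
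The ufg depth has this form. Up to scaling, so does every nonzero depth whose upper level sets are closed: take the level set at a uniformly random level. We use three conditions.

- **(A1) Unanimity.** Almost surely, $R\subseteq\gamma(\{p_1,\dots,p_n\})$.
- **(A2) Independence.** For every pool $B$, the law of $R|_B$ depends only on $\underline p|_B$.
- **(A3) Compatibility with total orders.** If the sample is total, then $R$ is almost surely the closure of a set of total orders.

Condition (A3) holds whenever $R$ is the closure of some of the observations, however they are selected.

A *depth rule* is a rule that satisfies (A1), (A2) and (A3). An *order rule* satisfies (A1) and (A2) and always returns a single poset, $R=\{F\}$. An order rule may be defined on all samples or, as is customary in social choice, only on total samples. Our results cover both cases. We assume no symmetry among the items. A rule is *anonymous* if it is invariant under permutations of the observations.

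For nonempty $A\subseteq N$ and $r\ge2$ we use the following notation.

| | $H(A)$ | $k(r)$ | *admissible* attributes |
|---|---|---|---|
| depth rules | $\gamma(\{p_i\mid i\in A\})$ | $r(r-1)$ | all |
| order rules | $\{\bigcap_{i\in A}p_i\}$ | $\lfloor r^2/4\rfloor$ | the positive ones |

A *subsample rule* is given by $R=H(A)$, where the law of the random set $A$ does not depend on the sample. In the first row we call it a *random hull*, and in the second a *random oligarchy*. Subsample rules satisfy the respective conditions, see Lemma 1.

**Example 1.** Let $A$ be the set of indices obtained in $\kappa$ uniform draws with replacement. The resulting random hull has the *simplicial-type depth*
$$D^{(\kappa)}(q)=\Pr\big(q\in\gamma(\{X_1,\dots,X_\kappa\})\big),$$
where the $X_j$ are i.i.d. from the empirical distribution. For $\kappa=\infty$ this is the indicator of the closure of the sample. The ufg region is also the closure of a subsample, but that subsample is chosen after inspecting the data.

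## 4. Properties of Independent Rules

### 4.1. A Fixed Set of Items

Throughout this subsection, $m\ge5$. The basic result is that, for a depth rule or an order rule,

> **(R1)** *one capacity determines the law of the region on every proper pool.*

More precisely, there is a unique capacity $v$, with Möbius transform $w$, such that
$$\Pr(R|_B=K)=\sum_{A\neq\emptyset\,:\;H(A)|_B=K}w(A)\tag{1}$$
for every sample, every proper pool $B$ and every set $K$ of posets on $B$, see Theorem 7. So the rule acts like a subsample rule whose weights may be negative. For depth rules, (1) says that
$$\Pr(R|_B\subseteq K)=v(\{i\mid p_i|_B\in K\})\qquad\text{for all closed }K.$$

**Example 2.** The restriction to proper pools is needed. Let $M=\{y_1,\dots,y_m\}$ and $n=m$. Take the random hull in which $A$ consists of $m$ and a uniformly random subset of $\{1,\dots,m-1\}$. At the single sample with $p_i=\{(y_i,y_m)\}$ for $i<m$ and $p_m=\emptyset$, use a uniformly random subset of even size instead. This changes the law of $R$, but not the law of its restriction to any proper pool.

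Next we ask which capacities occur. It turns out that

> **(R2)** *monotonicity of order $k(m-1)-1$ is necessary, and monotonicity of order $k(m)+1$ is sufficient,*

see Theorem 8. For instance, $v(C)=(\#C/n)^\kappa$ is possible for every *real* $\kappa\ge k(m)+1$, since the first $k(m)+1$ derivatives of $t^\kappa$ are nonnegative. On a fixed set of items, one can therefore form the hull of a non-integer number of draws.

The same theorem shows when negative weights are excluded:

> **(R3)** *if $n\le k(m-1)$, every rule agrees with a subsample rule on all proper pools; if $n>k(m)$, some rule does not.*

For given $n$, at most one value of $m$ remains undecided. The threshold is $\sqrt n+O(1)$ items for random hulls and $2\sqrt n+O(1)$ items for random oligarchies.

Beyond the threshold, an approximate version survives for every sample size:

> **(R4)** *on pools of $r<m$ items, an anonymous rule is within total variation distance $r^4/(m(m-4))$ of a subsample rule,*

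see Theorem 9.

Condition (A2) concerns whole pools, whereas [4, 16] require independence only for pools of two items. For order rules on total samples, this weaker condition still gives $\Pr(e\in F)=v(C(e^+))$ for a function $v$. However,

> **(R5)** *under pairwise independence, the number of items needed to force $v$ to be a belief function is $\Theta(2^{n/2})$,*

see Theorem 10.

### 4.2. An Open-Ended Set of Items

A statistical method is usually defined for any number of items and observations. Suppose that we have a depth rule for each $n$ and each finite pool from an infinite supply of items, and that these rules are consistent under restriction. Suppose also that they use the sample only through its empirical distribution. Then

> **(R6)** *the depth is a mixture $\sum_{\kappa\in\{1,2,\dots,\infty\}}\lambda_\kappa D^{(\kappa)}$ of simplicial-type depths.*

The weights $\lambda_\kappa$ depend neither on the items nor on the sample, and all weights are possible, see Theorem 11.

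## 5. Comparing Machine Learning Algorithms

We note three consequences for benchmarking. They are proved in Corollary 12.

(I) An independent method cannot amplify a majority. With at least five algorithms, an anonymous depth rule or order rule asserts a dominance with probability at most its relative frequency. A dominance seen on 60 of 80 data sets is asserted with probability at most $3/4$.

(II) The ufg depth is not independent of irrelevant algorithms. For $n\ge3$ and $m\ge5$, no depth rule induces it on a proper pool of at least three items. The cause is the selection of union-free generic sets. One may instead draw any index set $A$ with $\#A\ge2$, with weight proportional to $n^{-\#A}$. This random hull is independent. Its depth equals the ufg depth when the observations are distinct and all their subsets with at least two elements are union-free generic.

(III) Blocher et al. [7] stress that the ufg depth is not a function of the *sum-statistics* $\#C(e^+)$. In the setting of Section 4.2, this property is forced by the axioms. The only exception is the indicator of the closure of the sample.

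For a suite of 80 data sets, as in [7], eleven algorithms force a random hull on proper pools, and nine do not. Nineteen algorithms force a random oligarchy on proper pools, and seventeen do not. Under pairwise independence, even $2^{40}$ algorithms do not force the pairwise probabilities of a random oligarchy.

## 6. Conclusion

Under (A1)–(A3) and with at least five items, central regions are described on proper pools by capacities whose order of monotonicity grows like $m^2$. With enough items, only random hulls remain. Several questions are left open.

**The last item.** We do not decide (R3) when $k(m-1)<n\le k(m)$, and (R2) does not identify the exact class of capacities.

**Regions without (A3).** Order rules show that (A1) and (A2) alone do not force hulls. We have not classified the regions between single posets and hulls.

**Approximate independence.** A quantitative version of (I) would show how much dependence on irrelevant algorithms is needed to obtain more decisive summaries.

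## Appendix A. Proofs of Sections 4 and 5

We begin with two facts about the closure operator.

**Lemma 1.**

1. *For every pool $B$ and nonempty $S\subseteq\mathcal P$, we have $\gamma(S)|_B=\gamma(S|_B)$.*
2. *Any two posets $q,q'$ are joined by a sequence in $\gamma(\{q,q'\})$ whose consecutive members differ on only one two-element set. If $q$ and $q'$ are total, all members can be chosen total.*

*Proof.* 1. The inclusion $\subseteq$ is clear. Let $q\in\gamma(S|_B)$, let $L$ be the intersection of $S$, and let $L^=$ be $L$ together with the diagonal. Put $\tilde q=L\cup(L^=\circ q\circ L^=)$. Since $L|_B\subseteq q$, the relation $\tilde q$ is transitive and restricts to $q$. Every pair of $q$ lies in a member of $S$, and that member contains $L$. Hence $\tilde q$ is contained in the union of $S$. In particular it is irreflexive, so $\tilde q\in\gamma(S)$.

2. A poset that strictly contains $q\cap q'$ has a covering pair outside $q\cap q'$, and deleting a covering pair leaves a poset. So we can descend from both $q$ and $q'$ to $q\cap q'$. For total orders, repeatedly swap two adjacent items that $q'$ orders the other way. ∎

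Until Theorem 7, fix a depth rule or an order rule with $m\ge5$. If it is defined only on total samples, "sample" means total sample. Every sample on a pool extends to $M$, and a total sample has a total extension. By (A2), we may therefore speak of the region of a sample on a pool. Pools of at most four items are proper.

The *verdict* $V_\alpha\in\{0,1\}$ indicates that $R$ asserts $\alpha$. We write $V_e$ or $V_{ab}$ for $V_{e^+}$ when $e=(a,b)$. Relations between verdicts are meant almost surely. Transitivity gives
$$V_{xa}V_{ay}\le V_{xy}.\tag{2}$$
If $a<s$ in every observation, then (A1) gives $a<s$ in every member of $R$. For any third item $x$, it follows that
$$V_{xa}\le V_{xs},\qquad V_{sx}\le V_{ax},\qquad V_{(x,s)^-}\le V_{(x,a)^-},\qquad V_{(a,x)^-}\le V_{(s,x)^-}.\tag{3}$$
We repeatedly use the following fact.

> $(*)$ If $X\le X'$ and $\mathbb EX=\mathbb EX'$, then $X=X'$.

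The first step adapts the contagion argument from proofs of Arrow's theorem.

**Lemma 2.** *The joint law of the verdicts on a proper pool is invariant under renaming the items.*

*Proof.* Let $B$ be proper, $a\in B$ and $s\notin B$. Insert $s$ as a *twin* of $a$. That is, give it the same relations to $B\setminus\{a\}$ as $a$, and put either $a<s$ in all observations or $s<a$ in all observations.

Let $\alpha$ have carrier $\{a,x\}\subseteq B$, and let $\alpha'$ be its copy on $\{s,x\}$. The two insertions agree on both carriers, and by (3) they order $V_\alpha$ and $V_{\alpha'}$ in opposite ways. Hence (A2) gives $\mathbb EV_\alpha=\mathbb EV_{\alpha'}$. By $(*)$, $V_\alpha=V_{\alpha'}$ under either insertion.

So replacing the name $a$ by $s$ preserves the joint law. Since an unused name is always available, every bijection between proper pools is a composition of such replacements. ∎

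Two samples are *neighbors at* $\{a,b\}$ if they differ in only one observation, and there only on $\{a,b\}$. The next lemma shows that such a change cannot affect the other comparisons.

**Lemma 3.** *Let $\underline p$ and $\underline p'$ be neighbors at $\{a,b\}$ on a proper pool $B$. Their verdicts $V$ and $V'$ can be coupled as follows. If $\alpha$ has carrier $\{a,b\}$, then $V_\alpha\le V'_\alpha$ almost surely or $V_\alpha\ge V'_\alpha$ almost surely. For all other $\alpha$, $V_\alpha=V'_\alpha$.*

*Proof.* Arrange the three states of $\{a,b\}$ in the order $a<b$, incomparable, $b<a$. After exchanging the samples if necessary, $\underline p'$ has the later state. Then, for all $i$ and $x$, $(x,a)\in p_i$ implies $(x,a)\in p_i'$, and $(a,x)\in p'_i$ implies $(a,x)\in p_i$.

Take $s\notin B$ and extend $\underline p$ to $B\cup\{s\}$. In observation $i$, give $s$ the relations to $B\setminus\{a\}$ that $a$ has in $p'_i$, and put $a<s$. The two implications say that $x<a$ implies $x<s$, and that $s<x$ implies $a<x$. Hence each extended observation is a poset, and it is total if $p_i$ and $p_i'$ are.

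The verdicts on $B$ have the law of $V$. By Lemma 2, those on $(B\setminus\{a\})\cup\{s\}$ have the law of $V'$. Corresponding verdicts on $\{a,x\}$ and $\{s,x\}$ are ordered by (3). For $x\ne b$, these two carriers hold the same data. So the means agree by Lemma 2, and the verdicts agree by $(*)$. ∎

**Lemma 4.** *Let $E$ be a set of attributes on a proper pool. Two samples give $(V_\alpha)_{\alpha\in E}$ the same joint law in each of the following cases.*

1. *They agree on the carrier of every $\alpha\in E$.*
2. *They give every $\alpha\in E$ the same support, and each $\mathbb EV_\alpha$ depends on the sample only through $C(\alpha)$.*

*Proof.* Apply Lemma 1.2 to one observation after another. This joins the samples by a chain of neighbors, to which we apply Lemma 3. In the first case, no step takes place on a carrier of $E$. In the second case, the supports are constant along the chain. The coupled verdicts are then ordered and have equal means, so they agree by $(*)$. ∎

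The *type* of a pair $e$ records, for every $i$, whether $p_i$ contains $e$, contains $\bar e$, or contains neither. It is *total* if the last case never occurs. Types can be prescribed freely on carriers that form a forest: take transitive hulls, and take linear extensions if all prescribed types are total.

**Lemma 5.**

1. *If two pairs $e,f$ have the same type and share exactly one item, then $V_e=V_f$.*
2. *There is a function $v$ with $v(\emptyset)=0$ and $v(N)=1$ such that $\mathbb EV_\alpha=v(C(\alpha))$ for all samples and all admissible $\alpha$.*

*Proof.* 1. Work on the three items involved. By Lemma 4.1, we may change the sample on the third two-element set. If the shared item has the same position in $e$ and $f$, make the other two items twins and use the proof of Lemma 2. Otherwise, say $e=(x,a)$ and $f=(a,y)$. Give $(x,y)$ the same type, so that every observation is a chain or an antichain. The first case yields $V_e=V_{xy}=V_f$.

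2. Let $v(C)$ be the mean of $V_e$ when $e$ has the total type with $C(e^+)=C$. By Lemma 2 it does not depend on $e$, and (A1) gives the two boundary values. For a depth rule and a total sample, (A3) gives
$$V_{e^-}=V_{\bar e}.\tag{4}$$
This proves the claim for total types.

Now consider an arbitrary type $\tau$, and let $C$ be the set of indices whose observations contain the pair. Define three samples by the following relations and their transitive hulls.

| state of $\tau$ at $i$ | first sample | second sample | third sample |
|---|---|---|---|
| pair present | $x<a<s$ | $x<a<y$ | $a<b$ |
| neither | $a<s,\ a<x$ | $y<x$ | $b<c$ |
| reverse present | $a<s<x$ | $y<a<x$ | $b<a,\ b<c$ |

In the first sample, $(x,s)$ has type $\tau$, and $(x,a)$ has the total type with support $C$. By (3), the positive verdict for type $\tau$ has mean at least $v(C)$.

In the second sample, $(x,a)$ and $(a,y)$ have type $\tau$, and $(x,y)$ has the total type with support $C$. Part 1 and (2) give $V_{xa}=V_{xa}V_{ay}\le V_{xy}$. So the mean is exactly $v(C)$.

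It remains to treat negative attributes for depth rules. By (3) and (4), the first sample shows that the negative verdict for type $\tau$ has mean at most $v(N\setminus C)$. In the third sample, $(a,b)$ has type $\tau$, and no observation contains $(a,c)$. By (A1), no member of $R$ does. Hence $V_{bc}\le V_{(a,b)^-}$, and $\mathbb EV_{bc}=v(N\setminus C)$ gives the reverse bound. ∎

From now on, Lemma 4.2 applies to all admissible attributes.

**Lemma 6.** *For admissible $\alpha$ and $\beta$, we have $\mathbb E(V_\alpha V_\beta)=v(C(\alpha)\cap C(\beta))$.*

*Proof.* Write $C=C(\alpha)$ and $C'=C(\beta)$, and first let the carriers differ. By Lemma 4.2 we may take the sample to be total. By (4) we may then assume $\alpha=e^+$ and $\beta=f^+$.

Suppose that the pairs form a directed path, say $e=(x,a)$ and $f=(a,y)$. Use the observations
$$x<a<y\ \text{ on }C\cap C',\qquad y<x<a\ \text{ on }C\setminus C',\qquad a<y<x\ \text{ on }C'\setminus C,$$
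and $y<a<x$ elsewhere. Then $(x,y)^+$ has support $C\cap C'$, and $V_eV_f\le V_{xy}$ by (2).

The nested supports of $(x,y)^+$ and $(x,a)^+$ can also be realized with $y<a$ in all observations. So (3) and Lemma 4.2 give $V_{xy}\le V_e$. Using $a<x$ in the same way gives $V_{xy}\le V_f$. Thus $V_eV_f=V_{xy}$, which has the required mean.

In the other cases with distinct carriers, choose a third pair $g$ on at most four items in total:

- for $e=(x,a)$ and $f=(y,a)$, take $g=(a,z)$ with a new item $z$;
- for $e=(a,x)$ and $f=(a,y)$, take $g=(z,a)$ with a new item $z$;
- for disjoint $e=(x,a)$ and $f=(y,z)$, take $g=(a,y)$.

The three carriers form a tree, so we may give $g$ the type of $f$. Then $V_g=V_f$ by Lemma 5.1, and $e$ and $g$ form a directed path.

Finally, let $\alpha$ and $\beta$ have the same carrier. Add a third item and a positive attribute $\beta'$ with support $C'$ on an adjacent carrier. By what we have shown, $V_\beta$, $V_{\beta'}$ and their product all have mean $v(C')$. Hence $V_\beta=V_{\beta'}$, and we can replace $\beta$ by $\beta'$. ∎

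We can now prove (R1).

**Theorem 7.** *For every depth rule or order rule with $m\ge5$, there is a unique capacity $v$ such that*
$$\mathbb E\prod_{\alpha\in E}V_\alpha=v(C(E))\tag{5}$$
*for every sample and every set $E$ of admissible attributes on a proper pool. Moreover, (1) holds on all proper pools.*

*Proof.* Take $v$ from Lemma 5. It is increasing by Lemma 6, and it is determined by the means of single verdicts.

Suppose that all members of $E$ have the same carrier. Then either $\#E\le2$, which is already settled, or $E$ contains some $e^+$ and $e^-$, in which case both sides vanish. So assume that $E$ has at least two carriers.

*Step 1.* Suppose that $p_i$ lacks some $\alpha\in E$. We claim that replacing $p_i$ by any other observation that lacks $\alpha$ changes neither side of (5). This is clear for the right-hand side.

For the left-hand side, Lemma 1.2 reduces the claim to neighbors, which we couple by Lemma 3. The support of $\alpha$ is unchanged, so $V_\alpha=V'_\alpha$ by $(*)$. For each $\beta\in E$, the products $V_\alpha V_\beta$ and $V'_\alpha V'_\beta$ are therefore ordered. Since $i\notin C(\alpha)$, the set $C(\alpha)\cap C(\beta)$ is unchanged. Lemma 6 and $(*)$ give $V_\alpha V_\beta=V'_\alpha V'_\beta$. Multiplying over $\beta\in E$ proves the claim.

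*Step 2.* Fix $\alpha_0,\alpha_1\in E$ with different carriers. Any two attributes with different carriers are both absent from some total order.

Let $i\notin C(E)$, so that $p_i$ lacks some $\alpha\in E$. If the carriers of $\alpha$ and $\alpha_0$ differ, use Step 1 to pass to an observation that lacks both. Otherwise, pass first to one that lacks $\alpha$ and $\alpha_1$, and then to one that lacks $\alpha_1$ and $\alpha_0$.

After doing this for all $i\notin C(E)$, we have $C(\alpha_0)=C(E)\subseteq C(\beta)$ for every $\beta\in E$. Lemma 6 and $(*)$ give $V_{\alpha_0}V_\beta=V_{\alpha_0}$. The product in (5) is therefore $V_{\alpha_0}$, which proves (5).

*Step 3.* For a depth rule, apply (5) to the attributes asserted by a closed set $K$ on $B$. This gives
$$\Pr(R|_B\subseteq K)=v(\{i\mid p_i|_B\in K\})=\sum_{A\ne\emptyset\,:\;H(A)|_B\subseteq K}w(A).$$
By Lemma 1.1, $R|_B$ and all $H(A)|_B$ are closed. So (1) follows by induction over the closed sets, ordered by inclusion.

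For an order rule and a poset $q$ on $B$, (5) gives $\Pr(q\subseteq F)=v(\{i\mid q\subseteq p_i\})$. This is the sum of $w(A)$ over all nonempty $A$ with $q\subseteq\bigcap_{i\in A}p_i$. Downward induction over $q$ gives (1). ∎

The next theorem contains (R2) and (R3). We use Mantel's theorem: a triangle-free graph on $m$ vertices has at most $\lfloor m^2/4\rfloor$ edges. For order rules, the configuration in part 1 and the counting argument in part 3 follow Duan et al. [11], who use them to compute a VC dimension.

**Theorem 8.** *Let $m\ge5$. The following statements hold for depth rules and for order rules, each with its function $k$.*

1. *The capacity of every rule is monotone of order $k(m-1)-1$. It is a belief function if $n\le k(m-1)$.*
2. *Every capacity that is monotone of order $k(m)+1$ belongs to a rule that satisfies (1) on all pools, including $M$.*
3. *If $n>k(m)$, there is a rule whose capacity is not a belief function.*

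*Proof.* 1. Let $\#B=m-1$ and $k=k(m-1)$. There are admissible attributes $\alpha_1,\dots,\alpha_k$ and posets $o_0,\dots,o_k$ on $B$ such that $o_0$ has all these attributes and $o_l$ has all but $\alpha_l$:

- For depth rules, take all negative attributes $e^-$, with $o_0=\emptyset$ and the posets $\{e\}$.
- For order rules, split $B$ into parts $B_1,B_2$ whose sizes differ by at most one, and take $(x,y)^+$ for $x\in B_1$ and $y\in B_2$. Let $o_0$ be a total order with $B_1$ below $B_2$. To violate only $(x,y)^+$, take such an order with $x$ and $y$ adjacent and swap them.

Let $Y=\{i_1,\dots,i_j\}\subseteq C$ with $j<k$. Put $p_{i_l}=o_l$, use $o_k$ outside $C$, and use $o_0$ on $C\setminus Y$. Expanding the product and applying (5) gives
$$0\le\mathbb E\Big(V_{\alpha_k}\prod_{l=1}^j(1-V_{\alpha_l})\Big)=\sum_{J\subseteq Y}(-1)^{\#J}v(C\setminus J)=w[Y,C].$$
In particular, $w(A)=w[A,A]\ge0$ for $\#A<k$. If $n=k$, the sample $(o_1,\dots,o_k)$ also gives $w(N)=\mathbb E\prod_l(1-V_{\alpha_l})\ge0$.

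2. Define the law of $R$ by (1) with $B=M$. The weights sum to one. Suppose that they are nonnegative. Then (A2) follows from Lemma 1.1, and the other conditions hold because $R$ only takes values $H(A)$. The capacity of this rule is $v$.

To prove nonnegativity, fix the sample and regard $A\subseteq N$ as unknown. We give a strategy that asks questions "is $i\in A$?" about distinct indices, determines $H(A)$ or finds $A=\emptyset$, and receives at most $k(m)+1$ positive answers. The sets consistent with a complete sequence of answers form an interval $\{A\mid Y\subseteq A\subseteq C\}$ with $\#Y\le k(m)+1$. These intervals partition $2^N$. Each sum in (1) is then a sum of terms $w[Y,C]\ge0$.

Ask about one index after another until the first positive answer, and let $q_0$ be the corresponding observation.

For depth rules, go through the remaining indices. Ask about $i$ only if $p_i$ lies outside the closure of the observations already known to belong to $A$. The final closure is $H(A)$. Each further positive answer removes at least one of the $m(m-1)$ attributes of $q_0$ from those that the closure asserts.

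For order rules, number the items along a linear extension of $q_0$. Let $q$ be the current intersection of the observations known to belong to $A$. Treat the pairs $(x,y)$ of $q_0$ in order of decreasing $y-x$. If $(x,y)$ is still in $q$, ask about the unasked indices whose observations lack $(x,y)$. Stop when none is left or an answer is positive. In the latter case, *mark* $(x,y)$ and update $q$.

If a pair is in the final $q$, every index whose observation lacks it has received a negative answer. Hence $q=\bigcap_{i\in A}p_i$. Now let $x<y<z$ and suppose that $(x,z)$ is marked. This happens before $(x,y)$ or $(y,z)$ is treated. Afterwards $q$ is a poset without $(x,z)$, so it lacks one of these two pairs, and that pair is never marked. The marked pairs thus form a triangle-free graph, and there are at most $\lfloor m^2/4\rfloor$ of them.

3. Let $\varepsilon=2^{-n}$ and
$$w(\emptyset)=0,\qquad w(N)=-\varepsilon,\qquad w(A)=\frac{1+\varepsilon}{2^n-2}>\varepsilon\quad\text{otherwise}.\tag{6}$$
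As in part 2, it suffices to show that the sums in (1) are nonnegative for $B=M$. This holds if every sample has an index $i$ with $H(N\setminus\{i\})=H(N)$.

Suppose that a sample has no such index. Then every $p_i$ lacks an admissible attribute $\alpha_i$ that all other observations have. These attributes are distinct. Since $n\ge4$, any three of them are shared by some observation.

For depth rules, each pair therefore contributes at most one $\alpha_i$, so $n\le m(m-1)$. For order rules, write $\alpha_i=e_i^+$. The pairs $e_i$ contain no directed cycle of length two or three. They also contain no triple $(x,y),(y,z),(x,z)$, because the observation lacking $(x,z)$ would contain the other two. Mantel's theorem gives $n\le\lfloor m^2/4\rfloor$. Both bounds contradict $n>k(m)$. ∎

Property (R4) follows from a comparison of sampling schemes, in the spirit of the finite de Finetti theorems of [10].

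**Theorem 9.** *Consider an anonymous depth rule or order rule with $m\ge5$, and let $2\le r<m$. There is a random nonempty set $A\subseteq N$ such that, for every sample and every pool $B$ of $r$ items, the laws of $R|_B$ and $H(A)|_B$ have total variation distance at most $r^4/(m(m-4))$.*

*Proof.* Put $j=k(r)+1$ and $\ell=k(m-1)-1$. For depth rules, $j\le r^2$ and $\ell-1\ge m(m-4)$. For order rules, $j\le r^2/2$ and $\ell-1\ge m(m-4)/4$. So it suffices to prove the bound $j^2/(\ell-1)$. We may assume that it is less than one, so that $d=\ell-1-j\ge1$.

For a binary word $u$ of length at most $n$, let $\mu(u)$ be the total $w$-weight of the sets whose indicator sequence starts with $u$. By anonymity, it depends only on the numbers of ones and zeros in $u$.

Apply the strategy from Theorem 8.2 to the sample on $B$. It stops at the latest after $j$ positive answers or $n$ questions. By symmetry, the answer word $u$ has weight $\mu(u)$, whichever indices were asked. By (1), the law of $R|_B$ is thus the image of $\mu$ on the words stopped at the $j$-th one or at length $n$. The same map describes $H(A)|_B$ for every exchangeable random nonempty set $A$. It remains to approximate the law of this stopped word.

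By Theorem 8.1, $\mu$ is a probability distribution on the words stopped at the $\ell$-th one or at length $n$. Condition on the numbers of ones and zeros. If there are fewer than $\ell$ ones, the word is the indicator of a uniformly random nonempty set of that size, and we take this set as $A$.

Otherwise, the word is uniform among the $\binom{s+\ell-1}{\ell-1}$ words with $\ell$ ones and $s$ zeros that end in a one. Put $\theta=d/(s+d)$. A given initial segment with $t\le s$ zeros that ends at its $j$-th one has probability
$$\frac{\binom{s-t+d}{d}}{\binom{s+d+j}{d+j}}=\prod_{h=0}^{t-1}\frac{s-h}{s+d-h}\;\prod_{h=1}^{j}\frac{d+h}{s+d+h}\;\le\;(1-\theta)^t\,\theta^j\Big(\frac{\ell-1}{d}\Big)^j .$$
So the word can be coupled with an i.i.d. Bernoulli($\theta$) sequence such that they agree up to the $j$-th one with probability at least
$$\Big(\frac d{\ell-1}\Big)^j\ge1-\frac{j^2}{\ell-1}.$$
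Let $A$ be the set of ones among the first $n$ terms of this sequence, replaced by $N$ if it is empty. No replacement occurs on the event of agreement. Averaging over the conditioning gives an exchangeable set $A$ whose law does not depend on the sample or on $B$. ∎

We turn to (R5).

**Theorem 10.** *Let $m\ge5$. Consider rules $R=\{F\}$ on total samples that satisfy (A1), and satisfy (A2) for pools of two items. For each such rule, there is a function $v$ with $\Pr(e\in F)=v(C(e^+))$ for all samples and pairs.*

1. *If $m\ge5\cdot2^{n/2}$, then $v$ is a belief function.*
2. *If $m\le2^{n/2}$, there is such a rule for which $v$ is not a belief function.*

*Proof.* The function $v$ exists by the proof of Lemma 2 for $\#B=2$, which uses (A2) only for pools of two items.

1. Split $N$ into parts $N_1,N_2$ whose sizes differ by at most one, and let $\mathcal F=2^{N_1}\cup2^{N_2}$. Take an item $c$ and items $a_S,b_S$ for $S\in\mathcal F$. These are at most $5\cdot2^{n/2}$ items. Observation $i$ orders them in blocks,
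$$\{b_S\mid i\in S\}<\{a_S\mid i\notin S\}<\{c\}<\{b_S\mid i\notin S\}<\{a_S\mid i\in S\}.$$
Within the blocks, order the $a_S$ by increasing $\#S$ and the $b_S$ by decreasing $\#S$, breaking ties arbitrarily. Then all observations have $a_\emptyset<c<b_\emptyset$. For $S\subsetneq T$, they also have $a_S<a_T$ and $b_T<b_S$.

Let $X_S$, $X'_T$ and $Z_{S,T}$ indicate that $F$ contains $(a_S,c)$, $(c,b_T)$ and $(a_S,b_T)$, respectively. Their means are $v(N\setminus S)$, $v(N\setminus T)$ and $v(N\setminus(S\cup T))$. By (3) and $(*)$, $X_S=Z_{S,\emptyset}$ and $X'_T=Z_{\emptyset,T}$. By (2) and (3),
$$X_SX'_T\le Z_{S,T}\le Z_{S,\emptyset}Z_{\emptyset,T}=X_SX'_T.$$
For $S=T$, this shows that $X_S$, $X'_S$ and their product have the same mean. Hence $X_S=X'_S$, and
$$\mathbb E(X_SX_T)=v(N\setminus(S\cup T))\qquad(S,T\in\mathcal F).\tag{7}$$
If $S\cup T\in\mathcal F$, then $X_{S\cup T}\le X_SX_T$ by (3), and (7) forces equality. Thus $X_S=\prod_{i\in S}X_{\{i\}}$.

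Put $A=\{i\mid X_{\{i\}}=0\}$. Every set $N\setminus C$ is of the form $S\cup T$ with $S,T\in\mathcal F$. So (7) gives $v(C)=\Pr(A\subseteq C)$.

2. Let $v$ have the Möbius transform (6). Since $m(m-1)<2^n-2$, every sample admits a set $C_0\notin\{\emptyset,N\}$ that is not the support of any $e^+$. Add $(-1)^{n-\#C_0}\varepsilon$ to $v(C_0)$. This raises $w(N)$ to zero and changes every other weight of a nonempty set by at most $\varepsilon$. The result is a belief function. At this sample, let $F$ be the corresponding random oligarchy. Then $\Pr(e\in F)=v(C(e^+))$ for every sample and every pair. ∎

The last theorem gives (R6).

**Theorem 11.** *Suppose that for every $n$ and every finite pool $B\subset\mathbb N$ a depth rule $R_B$ on $B$ is given. Assume that $R_B(\underline p)|_{B'}$ has the law of $R_{B'}(\underline p|_{B'})$ for all pools $B'\subseteq B$, and that the law of $R_B(\underline p)$ depends only on the empirical distribution of $\underline p$.*

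*Then there is a distribution $\lambda$ on $\{1,2,\dots,\infty\}$ such that every $R_B(\underline p)$ has the law of the random hull in Example 1, with $\kappa$ drawn independently from $\lambda$. Conversely, every $\lambda$ gives such a family of rules.*

*Proof.* Fix $n$. Every finite pool is a proper pool of a finite set of size $m\ge5$ with $k(m-1)\ge n$. The capacities of the rules on these sets agree, because any two of the sets lie in a common larger one. By Theorems 7 and 8.1, all $R_B$ are random hulls with one belief function $v_n$.

Total samples on two items show that $v_n(C)=\varphi(\#C/n)$, where $\varphi$ does not depend on $n$. The subsample is therefore a uniformly random set of some random size $\kappa_n\ge1$. Along a subsequence of the factorials, $\kappa_n$ converges in distribution to a variable $\kappa$ in the compact space $\{1,2,\dots,\infty\}$.

Let $t\in[0,1)$ be rational. For large $n$ in this subsequence,
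$$\varphi(t)=\mathbb E\,g_n(\kappa_n),\qquad g_n(j)=\binom{tn}{j}\Big/\binom nj,$$
where $g_n(j)=0$ for $j>tn$. We have $0\le g_n(j)\le t^j$ and $g_n(j)\to t^j$, so the convergence is uniform in $j$. Hence $\varphi(t)=\mathbb E\,t^\kappa$, with $t^\infty=0$. Also $\varphi(1)=1$.

For every $n$, the capacity $v_n$ is thus the belief function of the set of indices obtained in $\kappa$ uniform draws. The converse follows from Lemma 1.1. ∎

**Corollary 12.**

1. *For $m\ge5$, the capacity of an anonymous depth rule or order rule satisfies $v(C)\le\#C/n$.*
2. *Let $m\ge5$ and $n\ge3$, and let $B$ be a proper pool of at least three items. There is no depth rule for which $\Pr(q\in R|_B)$ equals the ufg depth of $q$ with respect to $\underline p|_B$ whenever the latter is defined.*
3. *In Theorem 11, the depth is a function of the sum-statistics for all $n$ and $B$ if and only if $\kappa=\infty$ almost surely.*

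*Proof.* 1. By Theorem 8.1, $v$ is monotone of order two. So it is a convex function of $\#C$, with values $0$ at $0$ and $1$ at $n$.

2. Let $a,b,c\in B$ and $\emptyset\ne C\ne N$. Observe $\{(a,b)\}$ on $C$ and $\{(b,a)\}$ elsewhere. The empty poset has ufg depth $1$, whereas (1) gives it the depth $1-v(C)-v(N\setminus C)$. Hence $v(C)=0$ for all $C\ne N$, and the rule only produces the depth values $0$ and $1$ on $B$.

Now take a sample containing $\{(a,b)\}$, $\{(b,a)\}$ and $\{(a,c)\}$. Any two of these posets form a union-free generic set, and the closure of the first two misses the third. So the third has ufg depth strictly between $0$ and $1$, a contradiction.

3. Let $e$ and $f$ be disjoint pairs. The samples $(\{e,f\},\emptyset)$ and $(\{e\},\{f\})$ have the same sum-statistics. The poset $\{e,f\}$ has depth $1-\mathbb E\,2^{-\kappa}$ in the first and $1-2\,\mathbb E\,2^{-\kappa}$ in the second. These agree only if $\kappa=\infty$ almost surely. In that case the depth is the indicator of the closure of the sample, which the sum-statistics determine. ∎
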